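\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\trace}{trace}
\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\Iw}{\mathrm{I}_{\mathrm{w}}}
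\newcommand{\Zw}{\mathbf{Z}_{\mathrm{w}}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tv}{\mathrm{TV}(\mathbf{U})}
\newcommand{\cp}{c_{\mathrm{p}}}
\newcommand{\Cin}{C_{\mathrm{in}}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}

\begin{document}

\title{Spectral Curvature Clustering without the Degree Assumption, and Its Optimal Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Lerman proved that Theoretical Spectral Curvature Clustering (TSCC) separates a mixture of distributions concentrated near $d$-flats, provided that the degrees of its weight matrix obey a certain lower bound. We show that for $d\ge2$ this assumption can be deleted, for boundedly supported distributions whose projections onto the flats are not singular. For $d=1$ it cannot be deleted. In the generality of the original theorem, we also improve its constant and its probability estimate. We then identify points that TSCC is certain to cluster correctly. For $d\ge2$ and bounded projected densities, with high probability TSCC assigns a point to its nearest flat whenever all other flats are farther by a constant factor, up to the tuning parameter. Only a second moment of the noise is needed. As a result, TSCC attains the minimax misclassification rate and the exact recovery threshold without logarithmic factors. The same holds for lines with subexponential additive noise.
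\end{abstract}

\noindent Keywords: hybrid linear modeling, multi-way spectral clustering, polar curvature, perturbation analysis, small ball estimates, minimax rates

\section{Introduction}

In \emph{Hybrid Linear Modeling} (HLM) one observes points lying near $K$ affine subspaces of dimension $d$, called $d$-flats, and wants to tell which flat produced each point. Chen and Lerman~\cite{CL} proposed the TSCC algorithm for this task, building on Govindu~\cite{Gov} and Ng et al.~\cite{NJW}. Their main theorem bounds the spread of the true clusters in the spectral embedding by a multiple of a constant $\alpha$, which is the sum of a within-cluster and a between-clusters term.

That theorem assumes that every degree of the random weight matrix is a fixed fraction of its ideal value. In addition, it gives a clustering error only for $K=2$, and the between-clusters term was estimated only in examples. All three matters are listed as open in~\cite[Section~6]{CL}. There is also a less visible limitation. We show that at noise level $\tau$ the constant $\alpha$ is at least of order $\tau^{2/3}$ when $d\ge2$, whereas the best possible error is usually much smaller.

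Later analyses of multi-way clustering have mostly concerned other algorithms or models. Ghoshdastidar and Dukkipati bounded the error of a method based on the multilinear SVD~\cite{GD15} and studied planted hypergraphs with independent edge weights~\cite{GD17}. Arias-Castro et al.~\cite{ACL} proved exact recovery for a localized method, assuming separated clusters except in special cases. Schiebinger et al.~\cite{SWY} described the Laplacian embedding of general mixtures, again with a lower bound on the degrees. Lerman and Zhang~\cite{LZ} recovered the subspaces themselves by energy minimization. Closest to our error rates is the work of Alaluusua et al.~\cite{AAKL} on two lines in the plane with Gaussian noise. They proved a lower bound, matched it by a hypergraph spectral method up to a polylogarithmic factor, and left higher dimensions open.

We analyze TSCC itself, without added regularization or refinement. Our first result (Theorem~\ref{thm:general}) strengthens the theorem of~\cite{CL} in its own generality. The second (Theorem~\ref{thm:main}) removes the degree assumption for $d\ge2$. The third (Theorem~\ref{thm:point}) is a guarantee for individual points, and it yields optimal rates. For lines we remove the polylogarithmic factor of~\cite{AAKL}. These rates are those of the nearest-flat rule with known flats; what is new is that one spectral step attains them.

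The results rest on a geometric observation. When $d\ge2$, a small but predictable fraction of the $(d+1)$-tuples in a cluster are nearly degenerate, and such tuples have high affinity with points far from the flat. The degree of a point at distance $R$ from the flats is therefore of order $\sigma/(\sigma+R)$ rather than $e^{-R/\sigma}$, where $\sigma$ is the tuning parameter. In effect the polar tensor supplies the degree regularization that is often added by hand~\cite{QR,ZR}.

Section~\ref{sec:back} recalls the algorithm and the theorem of~\cite{CL}. Section~\ref{sec:pert} contains deterministic estimates for general weight matrices. Section~\ref{sec:prob} applies them to the hybrid linear model and discusses optimality. Section~\ref{sec:conc} lists open questions. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Notation and Basic Definitions}

We write $\ball$ for the closed unit ball of $\mathbb{R}^D$ and a prime for the transpose of a matrix. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\nF{\cdot}$. The $j^{\rm th}$ largest eigenvalue is $\lambda_j$.

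The constants $C,c>0$ and those implicit in $\lesssim$ depend only on $d$, $K$, the parameters $\varepsilon_1,L,\gamma$ introduced below, and the $K$-means approximation factor, unless we say otherwise. They never depend on $D$, $N$, $\sigma$ or $\tau$.

Let $v(z_0,\dots,z_j)$ be $j!$ times the $j$-volume of the simplex with the given vertices, with $v(z_0)=1$. It is symmetric, is at most $2^j$ on $\ball$, and satisfies
\begin{equation}\label{eq:height}
v(z_0,\dots,z_j)=v(z_0,\dots,z_{j-1})\cdot\dist\big(z_j,\aff(z_0,\dots,z_{j-1})\big).
\end{equation}
The polar curvature of $d+2$ distinct points is
\[
\cp(z_0,\dots,z_{d+1}):=\diam\{z_0,\dots,z_{d+1}\}\cdot
\Big(\sum_{i}\frac{v(z_0,\dots,z_{d+1})^2}{\prod_{j\ne i}|z_j-z_i|^2}\Big)^{1/2}.
\]
Each summand is at most $1$. For points of $\ball$ we therefore have
\begin{equation}\label{eq:cpv}
2^{-d}\,v(z_0,\dots,z_{d+1})\le \cp(z_0,\dots,z_{d+1})\le2\sqrt{d+2}.
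\end{equation}
For a point $x$ and a $(d+1)$-tuple of points $J$, put $A(x,J):=e^{-\cp(x,J)/\sigma}$.

\subsection{The Model and the TSCC Algorithm}

Let $\mu_1,\dots,\mu_K$, $K\ge2$, be probability measures on $\mathbb{R}^D$ without atoms. Split $\{1,\dots,N\}$ into sets $\rI_1,\dots,\rI_K$ of sizes $N_1\le\dots\le N_K$, and write $k(i)$ for the $k$ with $i\in\rI_k$. The data points $x_i\sim\mu_{k(i)}$ are independent. As in~\cite{CL}, we assume throughout that for some $0<\varepsilon_1\le1$,
\[
N_1\ge\max(\varepsilon_1N/K,\;2d+3),\qquad\text{and we set }\kappa:=2K/\varepsilon_1 .
\]

Given $\sigma>0$, the TSCC algorithm proceeds as follows.
\begin{enumerate}
\item Build the $N\times N^{d+1}$ matrix $\A$ with entries $A(x_i,J)$, where $J$ runs over the $(d+1)$-tuples of data points. Entries with a repeated index are $0$.
\item Let $\W:=\A\A'$, let $\D$ be the diagonal matrix of its row sums (the degrees), and let $\Z:=\D^{-1/2}\W\D^{-1/2}$.
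\item Collect $K$ leading orthonormal eigenvectors of $\Z$ in $\U\in\mathbb{R}^{N\times K}$.
\item Scale the nonzero rows of $\U$ to unit length and cluster the rows by $K$-means.
\end{enumerate}
The scaling in Step~4 is optional in~\cite{CL}; we always use it. By $K$-means we mean assigning each row to the nearest of $K$ centers whose cost is within a fixed factor of the minimum.

The \emph{perfect tensor} equals $1$ on tuples of distinct indices from a single $\rI_k$ and $0$ elsewhere. Quantities derived from it carry a tilde. By~\cite[Proposition~4.1 and its proof]{CL}, the matrix $\wt\W$ is block diagonal, $\wt D_{ii}=\wt d_{k(i)}$, and
\begin{equation}\label{eq:perfect}
\begin{gathered}
\wt d_k=(N_k-d-1)\prod_{j=1}^{d+1}(N_k-j)\in\big[(N/\kappa)^{d+2},N^{d+2}\big],\\
\lambda_{K+1}(\wt\Z)=\frac{d+1}{(N_1-1)(N_1-d-1)}\le\frac14 .
\end{gathered}
\end{equation}
Let $\wt\U$ have the columns $\one_{\rI_k}/\sqrt{N_k}$. The \emph{total variation} $\tv$ is the sum of the squared distances of the rows of $\U$ from the means of their true clusters. Equivalently,
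\begin{equation}\label{eq:tv}
\tv=\nF{(\I-\wt\U\wt\U')\U}^2=K-\nF{\U'\wt\U}^2=\nF{(\I-\U\U')\wt\U}^2 .
\end{equation}

\subsection{The Theorem of Chen and Lerman}

Let $\cp^2(\mu):=\int\cp^2\,\mathrm{d}\mu^{d+2}$. The \emph{incidence constant} $\Cin(\sigma)$ is the largest expectation of $e^{-\cp/\sigma}$ for $d+2$ independent points drawn from the measures $\mu_k$, not all from the same one. Set
\[
\alpha:=\frac1{\sigma^2}\sum_{k=1}^K\cp^2(\mu_k)+\Cin(\sigma/2).
\]

\begin{assumption}\label{as:CL}
$\D\ge\varepsilon_2\wt\D$ for a given constant $0<\varepsilon_2\le1$.
\end{assumption}

Theorem~5.1 of~\cite{CL} provides an explicit $C_1\ge910\,\varepsilon_2^{-2}\kappa^{4d+10}$ such that, if $\alpha<1/(16C_1)$, then
\begin{equation}\label{eq:CL}
\Pb\big(\text{Assumption~\ref{as:CL} holds and }\tv>2C_1\alpha\big)\le e^{-2N\alpha^2/(d+2)^2}.
\end{equation}
It is phrased there as a conditional probability. We use the joint form, which is what its proof establishes.

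\section{Analysis of TSCC with a General Weight Matrix}\label{sec:pert}

In this section $\W$ is any positive semidefinite matrix with nonnegative entries and positive row sums. The eigenvalues of $\Z$ then lie in $[0,1]$.

\subsection{Assumptions}

Put $\nu_k:=N_k\wt d_k$, $\nu:=\sum_k\nu_k$ and
\[
\Gamma:=\frac{N^{d+2}\,\nu}{\nu_1\wt d_1}\le\frac12\,\kappa^{2d+5}.
\]
For clusters of equal size, $\Gamma\le K(2K)^{d+2}$. For each index $i$ let
\[
X_i:=\sum_{j\notin\rI_{k(i)}}W_{ij},\qquad Y_i:=\sum_{j}|W_{ij}-\wt W_{ij}|.
\]

\begin{definition}
The matrix $\W$ is \emph{$\Delta$-close} (to $\wt\W$) if
\[
\sum_i\frac{Y_i^2}{\wt D_{ii}}\le9\Delta\nu_1
\quad\text{and}\quad
\lambda_{K+1}\big(\wt\D^{-1/2}\W\wt\D^{-1/2}\big)\le\Big(\frac12+\sqrt\Delta\Big)^2 .
\]
\end{definition}

\begin{lemma}\label{lem:close}
If $\W=\A\A'$ and $\Gamma N^{-(d+2)}\nF{\A-\wt\A}^2\le\Delta\le1$, then $\W$ is $\Delta$-close.
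\end{lemma}

We call $\Iw:=\{i: D_{ii}<\wt D_{ii}/2\}$ the set of \emph{weak} points, and denote the corresponding principal submatrix of $\Z$ by $\Zw$. We allow weak points of arbitrarily small degree. We only ask that they do not form a cluster of their own.

\begin{assumption}\label{as:weak}
$\|\Zw\|\le1/4$.
\end{assumption}

\subsection{The Perturbation Result}

The following bound (proved in Appendix~\ref{prf:tv}) does not involve the smallest degree.

\begin{theorem}\label{thm:tv}
If $\W$ is $\Delta$-close, then $|\Iw|\le36\Delta N$. If moreover $\Delta\le1/400$ and Assumption~\ref{as:weak} holds, then $\tv\le2601\,\Delta$.
\end{theorem}

\subsection{The Effect of Normalizing the Rows}

The total variation is an average, so it does not say which points are clustered correctly. The next theorem (proved in Appendix~\ref{prf:row}) does. After the rows are normalized, what matters is the fraction of a point's weight that goes to each cluster.

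\begin{theorem}\label{thm:row}
There is a constant $0<\eta\le1/20$ with the following property. Let $\W$ be $\Delta$-close with $\Delta\le\eta^2$, and let Assumption~\ref{as:weak} hold. Then the output clusters can be numbered so that $x_i$ is placed in the $k^{\rm th}$ one whenever $\sum_{j\notin\rI_k}W_{ij}\le\eta D_{ii}$ and at least one of the following holds.
\begin{enumerate}
\item[(a)] For some $M\ge1$ with $M\sqrt\Delta\le\eta$, every index $m$ and every set of indices $\mathrm S$ satisfy $\sum_{j\in\mathrm S}W_{mj}\le(\eta+M|\mathrm S|/N)\,D_{mm}$.
\item[(b)] $W_{ii}\sum_jX_j\le\eta^2D_{ii}^2$.
\end{enumerate}
\end{theorem}

\section{Probabilistic Analysis of TSCC}\label{sec:prob}

\subsection{Basic Setting and Definitions}

Theorem~\ref{thm:general} below concerns arbitrary measures. In all the other statements the $\mu_k$ are supported in $\ball$, and $F_1,\dots,F_K$ are $d$-flats meeting the interior of $\ball$. Let $\varphi_k$ be the orthogonal projection onto $F_k$, and put
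\[
R_k(x):=\dist(x,F_k),\qquad a_k(x):=\frac{\sigma}{\sigma+R_k(x)},\qquad a(x):=\max_ka_k(x).
\]
The \emph{noise level} is any number $\tau$ with $\int R_k^2\,\mathrm{d}\mu_k\le\tau^2$ for all $k$.

\begin{definition}
Fix $L\ge1$. For $d\ge2$, the measure $\mu_k$ is \emph{diffuse} if its image under $\varphi_k$ has a density bounded by $L$; in this case we set $\gamma:=1$. For $d=1$ we fix $0<\gamma\le1$ and call $\mu_k$ diffuse if this image gives mass at most $Lt^\gamma$ to every interval of length $t$. We call $\mu_k$ \emph{partially diffuse} if some measure $\mu_k^\circ\le\mu_k$ of mass at least $1/L$ is diffuse.
\end{definition}

For $d\ge2$, every $\mu_k$ whose projection is not singular is partially diffuse for some $L$. Neither notion restricts how the noise depends on the position along the flat.

\subsection{The Main Results}

We begin with the setting of~\cite{CL} (see the proof in Appendix~\ref{prf:general}).

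\begin{theorem}\label{thm:general}
For arbitrary $\mu_1,\dots,\mu_K$ and $d\ge0$, if $\alpha\le\varepsilon_2/(800\,\Gamma\kappa^{d+2})$, then
\[
\Pb\big(\text{\rm Assumption~\ref{as:CL} holds and }\tv>5202\,\Gamma\alpha\big)\le e^{-N\alpha/(3d+6)} .
\]
\end{theorem}

This implies equation~\eqref{eq:CL}. The condition on $\alpha$ is weaker, the factor $\varepsilon_2^{-2}\kappa^{4d+10}$ is reduced to at most $\kappa^{2d+5}$, and the sample size needed is of order $1/\alpha$ instead of $1/\alpha^2$.

Next we delete Assumption~\ref{as:CL} (see the proof in Appendix~\ref{prf:main}). Write
\[
\beta_N:=C\min\big(N^{-1},\,Ne^{-N\sigma/C}\big).
\]

\begin{theorem}\label{thm:main}
Let $d\ge2$, and let each $\mu_k$ be partially diffuse with respect to a least squares $d$-flat $F_k$ of $\mu_k$. There are constants $c,C$ such that, if $\alpha\le c$, then
\[
\Pb\big(\tv\le5202\,\Gamma\alpha\big)\ge1-e^{-N\alpha/(3d+6)}-\beta_N .
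\]
\end{theorem}

For diffuse measures we obtain a statement about every point (see the proof in Appendix~\ref{prf:point}).

\begin{theorem}\label{thm:point}
Let $d\ge2$ and let all the $\mu_k$ be diffuse. There are constants $c,C$ such that, if
\begin{equation}\label{eq:hyp}
\tau/\sigma+\Cin(\sigma/2)\le c,
\end{equation}
then the following holds with probability at least $1-\beta_N$. The output clusters of TSCC can be numbered so that, for each $k$, the $k^{\rm th}$ one contains every data point $x_i$ with
\begin{equation}\label{eq:margin}
\min_{l\ne k}R_l(x_i)\ge C\big(\sigma+R_k(x_i)\big).
\end{equation}
\end{theorem}

Here the ratio $\tau/\sigma$ only has to be below a constant, and it contributes no error term. Condition~\eqref{eq:margin} is in the spirit of the proximity condition of Kumar and Kannan~\cite{KK} for $K$-means.

The practical algorithm of~\cite{SCC} starts from randomly chosen columns of $\A$. Theorem~\ref{thm:point} survives such sampling (see Appendix~\ref{prf:sample}).

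\begin{corollary}\label{cor:sample}
Form $\W$ from $n$ columns of $\A$ drawn independently and uniformly. Under the hypotheses of Theorem~\ref{thm:point}, with new constants, its conclusion holds with probability at least $1-C/N-CN/n^2$. If $R_k\le\sigma$ on the support of each $\mu_k$, it holds with probability at least $1-CNe^{-\min(n,N)/C}$, so that $O(N\log N)$ curvature evaluations suffice.
\end{corollary}

\subsection{Interpretation of the Degrees and of the Constant $\alpha$}

The next proposition contains the geometry behind the last two theorems. It is proved in Appendices~\ref{prf:lower} and~\ref{prf:upper}.

\begin{proposition}\label{prop:key}
Let $d\ge2$, $\tau\le\sigma$ and $x\in\ball$. Let the point $x^*$ and the $d+1$ points of $J$ be independent.
\begin{enumerate}
\item[(i)] If all these points are drawn from a partially diffuse $\mu_k$, then
\[
\Pb\big(\cp(x,J)+\cp(x^*,J)\le C\sigma\big)\gtrsim a_k(x),\quad\text{so}\quad
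\E\,A(x,J)A(x^*,J)\gtrsim a_k(x).
\]
\item[(ii)] Suppose all the measures are diffuse, $x^*\sim\mu_l$, and each point of $J$ is drawn from any one of the measures. Then for all $T\ge1$,
\begin{align*}
\E\,A(x,J)A(x^*,J)&\lesssim a(x)^{2/5}a_l(x)^{3/5},\\
\E\big[A(x,J)A(x^*,J);\ v(J)>Ta(x)\big]&\lesssim T^{-1/15}a(x).
\end{align*}
\end{enumerate}
\end{proposition}

Thus, for diffuse measures and large $N$, a data point at $x$ has expected degree of order $a(x)N^{d+2}$. A single point at a fixed distance from the flats forces $\varepsilon_2$ to be of order $\sigma$ or less. Equation~\eqref{eq:CL} would then require $\alpha\lesssim\sigma^2$, which part~(ii) of the next proposition excludes for small $\sigma$. Such samples are covered by Theorems~\ref{thm:main} and~\ref{thm:point}.

We measure the separation of the flats by
\[
\theta:=\min_{k\ne l}\ \max_{x\in F_l\cap\ball}R_k(x),
\]
which is positive whenever the flats are distinct.

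\begin{proposition}\label{prop:alpha}
\textup{(i)} If $d\ge1$, the $\mu_k$ are diffuse and $\tau\le\sigma\le\theta$, then $\Cin(\sigma)\lesssim(\sigma/\theta)^{\gamma/3}$.

\textup{(ii)} For measures as in Theorem~\ref{thm:main}, let $\tau^2=\max_k\int R_k^2\,\mathrm{d}\mu_k$. Then for every $\sigma>0$,
\[
\alpha\gtrsim\tau^2/\sigma^2+\min(\sigma,1)\gtrsim\tau^{2/3}.
\]
\end{proposition}

The proofs are in Appendices~\ref{prf:small} and~\ref{prf:main}. By part~(i), condition~\eqref{eq:hyp} holds whenever $C\tau\le\sigma\le\theta/C$. By part~(ii), no bound proportional to $\alpha$ can certify an error of smaller order than $\tau^{2/3}$.

\subsection{The Case of Lines}

Theorem~\ref{thm:main} is false for $d=1$. A small, weakly attached set can capture a leading eigenvector, as also happens in sparse graphs~\cite{ZR} (see Appendix~\ref{prf:counter}).

\begin{proposition}\label{prop:counter}
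Let $d=1$, $K=2$, $D=3$ and $N_1=N_2$. For every small $\sigma$ there are measures, diffuse with $L=200$ and $\gamma=1$ with respect to their least squares lines, such that $\alpha\lesssim\sigma^{1/3}$ and yet $\Pb(\tv\ge1/2)\to1$ as $N\to\infty$.
\end{proposition}

A tail condition on the noise removes this obstacle (see Appendix~\ref{prf:lines}).

\begin{theorem}\label{thm:lines}
Let $d=1$, let the lines be distinct, and let the $\mu_k$ be diffuse with $\int e^{R_k/\tau}\mathrm{d}\mu_k\le2$. There is a constant $C$, depending also on $\theta$, such that if $C\tau\le\sigma\le1/C$, then with probability at least $1-C/N^2$ TSCC clusters correctly every point $x_i$ with
\[
\min_{l\ne k(i)}R_l(x_i)\ge C\sigma\exp\big(CR_{k(i)}(x_i)/\sigma\big).
\]
\end{theorem}

\subsection{Optimality of the Clustering Error}

Fix the flats, and let $1\le r\le d$ be such that any two of them that meet do so in dimension at most $d-r$. In this subsection the constants may depend on the flats. We consider two noise models, each with a rate $q$.
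\begin{enumerate}
\item[(M1)] \emph{Arbitrary noise with a $p^{\rm th}$ moment.} Here $d\ge2$, $2\le p\le\infty$, the $\mu_k$ are diffuse and $\|R_k\|_{L^p(\mu_k)}\le\tau$. Put $q:=\tau^{pr/(p+r)}$, read as $\tau^r$ if $p=\infty$.
\item[(M2)] \emph{Additive noise.} Here $\mu_k$ is the law of $y+\xi$, where $y\in F_k$ has a diffuse law, $\xi$ is independent of $y$, and $|y|,|\xi|\le1/2$. We require $\E(|\xi|/\tau)^{\max(2,r)}\le1$ if $d\ge2$, and $\E e^{|\xi|/\tau}\le2$ if $d=1$. Put $q:=\tau^{\gamma r}$.
\end{enumerate}
Let $\mathrm{Err}$ be the number of misclassified points under the best numbering of the clusters. The following statements are proved in Appendix~\ref{prf:rates}.

\begin{corollary}\label{cor:rates}
In either model, let $\sigma$ be a sufficiently large constant multiple of $\tau$, and let $\tau\le c$. Then TSCC satisfies
\[
\E\,\mathrm{Err}\lesssim Nq+1\qquad\text{and}\qquad\Pb(\mathrm{Err}>0)\lesssim Nq+1/N.
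\]
For $d=1$ we have $\E\,\mathrm{Err}\lesssim Nq+1/N$.
\end{corollary}

\begin{proposition}\label{prop:minimax}
Let $K=2$, $N_1=N_2$ and $\gamma=1$. Let $F_1,F_2$ be linear subspaces meeting in dimension $d-r$, let $L$ be large in terms of $d$, and let $\tau\le c$. Each model contains a pair $\mu_1,\mu_2$ for which every procedure that sees the data in random order has $\E\,\mathrm{Err}\gtrsim Nq$ when $Nq\ge C$, and $\Pb(\mathrm{Err}=0)\to0$ as $Nq\to\infty$.
\end{proposition}

For $d\ge2$ the exponent of $\tau$ in $q$ exceeds $2/3$, except in (M1) with $p=2$ and $r=1$, where the two agree.

\begin{remark}
Gaussian noise in a fixed dimension reduces to (M2) by conditioning on $|\xi|\le1/2$ for all points, which fails with probability at most $Ne^{-c/\tau^2}$. For two lines, Alaluusua et al.~\cite{AAKL} obtain exact recovery when $\tau\ll N^{-1/\gamma}(\log N)^{-1/\gamma-1/2}$. They also show that $\tau\ll N^{-1/\gamma}$ is necessary if the mass within distance $t$ of the intersection is of order $t^\gamma$. By Corollary~\ref{cor:rates}, their necessary condition is sufficient for TSCC.
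\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}

For $d\ge2$ and partially diffuse measures, the guarantee for TSCC needs no assumption on the degrees. For diffuse measures the algorithm errs only where the nearest flat is ambiguous, and its error has the optimal order. Several questions remain.

\medskip\noindent\textbf{Singular measures:} We do not know whether Theorem~\ref{thm:main} holds when the projections of the measures are singular. Only Theorem~\ref{thm:general} applies to them.

\medskip\noindent\textbf{Size of the constants:} Our constants do not depend on $D$, but they grow quickly with $d$, and we have not optimized them.

\medskip\noindent\textbf{Tuning:} Corollary~\ref{cor:rates} requires knowing $\tau$ up to a constant factor. The automatic tuning and the iterated sampling of~\cite{SCC} are not analyzed here.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:close}}

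Let $\bE$ be the entrywise absolute value of $\A-\wt\A$. The hypothesis says that $\nF{\bE}^2\nu/\wt d_1\le\Delta\nu_1$, so in particular $\nF{\bE}^2\le\Delta\wt d_1$. Entrywise,
\[
Y\le\bE\wt\A'\one+\wt\A\bE'\one+\bE\bE'\one .
\]
We have $|\wt\A'\one|^2=\nu$, $|\bE'\one|\le\sqrt N\nF{\bE}$, $\|\wt\D^{-1/2}\wt\A\|=1$ and $N\le\nu/\wt d_1$. After multiplication by $\wt\D^{-1/2}$, each of the three vectors therefore has norm at most $\nF{\bE}(\nu/\wt d_1)^{1/2}$. This gives the first condition. By Weyl's inequality and equation~\eqref{eq:perfect}, the $(K+1)^{\rm th}$ singular value of $\wt\D^{-1/2}\A$ is at most $1/2+\sqrt\Delta$. This gives the second.

\subsection{Proof of Theorem~\ref{thm:tv}}\label{prf:tv}

Note that $X_i\le Y_i$ and $|D_{ii}-\wt D_{ii}|\le Y_i$. A weak point has $Y_i\ge\wt D_{ii}/2$, so $|\Iw|\,\wt d_1/4\le9\Delta\nu_1$. This proves the first claim.

Next we bound $\lambda_{K+1}(\Z)$. Split the rows of $\bB:=\D^{-1/2}\W^{1/2}$ into the weak rows $\bB_1$ and the other rows $\bB_2$. Then $\Z=\bB\bB'$ has the same eigenvalues as $\bB_1'\bB_1+\bB_2'\bB_2$, and $\|\bB_1\|^2=\|\Zw\|$. The rows of $\bB_2$ are rows of $\wt\D^{-1/2}\W^{1/2}$ scaled by at most $\sqrt2$. Weyl's inequality gives
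\[
\lambda_{K+1}(\Z)\le\tfrac14+2\big(\tfrac12+\tfrac1{20}\big)^2<\tfrac78 .
\]

As in the structure theorem of Peng et al.~\cite{PSZ}, we test $\Z$ on degree-weighted indicators. Let $\bH$ have the columns $\D^{1/2}\one_{\rI_k}/\sqrt{\nu_k}$, and put $\zeta:=\nF{(\I-\Z)\bH}$. The $i^{\rm th}$ entry of $(\D-\W)\one_{\rI_k}$ equals $X_i$ for $k=k(i)$. Its absolute values for the other $k$ add up to $X_i$.

We claim that $X_i^2/D_{ii}\le2Y_i^2/\wt D_{ii}$ for all $i$. This is clear outside $\Iw$, and on $\Iw$ it follows from $X_i^2/D_{ii}\le D_{ii}\le\wt D_{ii}/2$. Hence
\begin{equation}\label{eq:zeta}
\zeta^2\le\frac2{\nu_1}\sum_i\frac{X_i^2}{D_{ii}}\le\min\Big(36\Delta,\ \frac2{\nu_1}\sum_iX_i\Big).
\end{equation}
Also,
\[
\nF{\bH-\wt\U}^2\le\frac1{\nu_1}\sum_i\big(D_{ii}^{1/2}-\wt D_{ii}^{1/2}\big)^2\le\frac1{\nu_1}\sum_i\frac{Y_i^2}{\wt D_{ii}}\le9\Delta .
\]
Put $\wh\bH:=\U\U'\bH$. On the orthogonal complement of the columns of $\U$, the eigenvalues of $\I-\Z$ are at least $1/8$. Therefore
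\begin{equation}\label{eq:Hhat}
\nF{\wh\bH-\bH}\le8\zeta,\qquad\nF{\wh\bH-\wt\U}\le51\sqrt\Delta .
\end{equation}
The columns of $\wh\bH$ lie in the range of $\U$, so equation~\eqref{eq:tv} gives $\tv\le51^2\Delta$.

\subsection{Proof of Theorem~\ref{thm:row}}\label{prf:row}

We keep the notation above and take $\eta$ small; implicit constants do not depend on $\eta$ or $M$. We read off each row from the eigenvalue equation, as is usual in entrywise eigenvector analysis~\cite{AFWZ}.

Multiplying $\U$ on the right by an orthogonal matrix does not affect Step~4. By the polar decomposition of $\U'\bH$ we may thus assume that $\wh\bH=\U\bS$ with $\bS$ positive semidefinite. Equation~\eqref{eq:Hhat} then gives $\|\bS-\I\|\le51\sqrt\Delta$ and $\nF{\U-\wt\U}\lesssim\sqrt\Delta$.

The range of $\wh\bH$ is invariant under $\Z$, so $\Z\wh\bH=\wh\bH\Lambda$ for a $K\times K$ matrix $\Lambda$. Since $\wh\bH(\I-\Lambda)=\U\U'(\I-\Z)\bH$, we have $\|\I-\Lambda\|\le2\zeta\le12\sqrt\Delta$.

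Let $\bP:=\D^{-1}\W$, which is a stochastic matrix, and let $f_j$ be the rows of $\sqrt{\nu_1}\,\D^{-1/2}\wh\bH$. Then
\begin{equation}\label{eq:mean}
f_m\Lambda=\sum_jP_{mj}f_j\qquad\text{for all }m.
\end{equation}
The $j^{\rm th}$ row of $\sqrt{\nu_1}\,\D^{-1/2}\bH$ is $\omega_{k(j)}e_{k(j)}$, where the $e_k$ are the standard basis vectors and $\omega_k:=\sqrt{\nu_1/\nu_k}\in[c,1]$. Put $g_j:=|f_j-\omega_{k(j)}e_{k(j)}|$. By equation~\eqref{eq:Hhat},
\begin{equation}\label{eq:g}
\sum_jD_{jj}g_j^2\le64\,\nu_1\zeta^2 .
\end{equation}
We show that $(\bP g)_i\lesssim\eta$ in both cases.

\emph{Case (a).} Let $\bar g$ and $g_{\max}$ be the mean and the maximum of $g$. Taking $\mathrm S=\{j:P_{mj}>M/N\}$ shows that $\sum_j(P_{mj}-M/N)_+\le\eta$. Hence
\[
(\bP g)_m\le M\bar g+\eta\,g_{\max}\qquad\text{for all }m.
\]
Equation~\eqref{eq:mean} and $\|\Lambda^{-1}\|\le2$ give $g_m\le2(\bP g)_m+3$, so $g_{\max}\le3M\bar g+4$. We bound $g$ by $g_{\max}$ on $\Iw$. Elsewhere we use equations~\eqref{eq:g} and~\eqref{eq:zeta} with the Cauchy--Schwarz inequality. This yields
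\[
\bar g\lesssim\sqrt\Delta+\Delta(M\bar g+1).
\]
As $M\Delta\le\eta^2$, we get $\bar g\lesssim\sqrt\Delta$. Thus $M\bar g\lesssim\eta$ and $g_{\max}\lesssim1$, so $(\bP g)_i\lesssim\eta$.

\emph{Case (b).} We have $\sum_jW_{ij}^2/D_{jj}=D_{ii}(\Z^2)_{ii}\le D_{ii}Z_{ii}=W_{ii}$. The Cauchy--Schwarz inequality with equations~\eqref{eq:g} and~\eqref{eq:zeta} gives
\[
(\bP g)_i^2\le128\,D_{ii}^{-2}\,W_{ii}\sum_jX_j\le128\,\eta^2 .
\]

In both cases, equation~\eqref{eq:mean} now gives $|f_i\Lambda-\omega_ke_k|\le(\bP g)_i+2\eta\lesssim\eta$. The $i^{\rm th}$ row of $\U$ is a positive multiple of $(f_i\Lambda)\Lambda^{-1}\bS^{-1}$. For small $\eta$, its normalization is therefore within $1/5$ of $e_k$.

The $K$-means step is standard (compare~\cite{LR}). The inequality $\big|u/|u|-w/|w|\big|\le2|u-w|/|w|$ shows that the squared distances from the normalized rows to their vectors $e_{k(j)}$ add up to at most $4N\nF{\U-\wt\U}^2\lesssim N\Delta$. The computed centers therefore have cost $\lesssim N\Delta$. Summing the triangle inequality over $\rI_l$ shows that each $e_l$ is within $C\sqrt\Delta\le1/5$ of some center. These $K$ centers are distinct, and we number them accordingly. A vector within $1/5$ of $e_k$ is nearest to the $k^{\rm th}$ center, which completes the proof.

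\subsection{A Concentration Inequality and Proof of Theorem~\ref{thm:general}}\label{prf:general}

We use the Chernoff bound for read-$m$ families~\cite{GLSS} in the following form.

\begin{lemma}\label{lem:conc}
Let $S$ be a sum of $[0,1]$-valued functions of independent variables, where each variable enters at most $m$ terms. If $\E S\le u$, then $\Pb(S\ge2u)\le e^{-u/(3m)}$. If $\E S\ge u$, then $\Pb(S\le u/2)\le e^{-u/(8m)}$.
\end{lemma}

\begin{proof}
Finner's inequality~\cite{Fin} states that $\E\prod_th_t\le\prod_t(\E h_t^m)^{1/m}$ for nonnegative functions $h_t$ with this dependence pattern. With the convexity of the exponential, it gives $\E e^{sS/m}\le\exp((e^s-1)\E S/m)$ for all real $s$. Apply Markov's inequality with $s=\pm\log2$.
\end{proof}

As in~\cite{CL}, the bound $1-e^{-t}\le t$ gives $\E\nF{\A-\wt\A}^2\le\alpha N^{d+2}$. Each data point enters at most $(d+2)N^{d+1}$ terms of this squared norm. By Lemmas~\ref{lem:conc} and~\ref{lem:close}, if $2\Gamma\alpha\le1$, then
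\begin{equation}\label{eq:closeprob}
\Pb\big(\W\text{ is not }2\Gamma\alpha\text{-close}\big)\le e^{-N\alpha/(3d+6)}.
\end{equation}
Suppose that $\W$ is $\Delta$-close with $\Delta=2\Gamma\alpha\le\varepsilon_2/(400\kappa^{d+2})$, and that Assumption~\ref{as:CL} holds. Since $\Z$ is positive semidefinite and $W_{ii}\le N^{d+1}$,
\[
\|\Zw\|\le\trace\Zw\le36\Delta N\cdot\frac{N^{d+1}}{\varepsilon_2(N/\kappa)^{d+2}}\le\frac14 .
\]
Theorem~\ref{thm:tv} now gives Theorem~\ref{thm:general}.

\subsection{Proof of Proposition~\ref{prop:key}(i)}\label{prf:lower}

The first two paragraphs hold for all $d\ge1$. Let $J=(z_0,\dots,z_d)$. The volume $v(x,J)$ is the norm of a wedge product, so it is Lipschitz in each point on bounded sets. Also, $v(x,\varphi_kJ)=R_k(x)\,v(\varphi_kJ)$ by equation~\eqref{eq:height}. Hence, if the projections of $x,z_0,\dots,z_d\in\ball$ are pairwise at least $\rho$ apart, then
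\begin{equation}\label{eq:cpup}
\cp(x,J)\le C_\rho\Big(R_k(x)\,v(\varphi_kJ)+\sum_jR_k(z_j)\Big).
\end{equation}

We choose $z_0,\dots,z_d,x^*$ in turn, and measure the choices with $\mu_k^\circ\le\mu_k$. Call a point $z$ \emph{admissible} if $R_k(z)\le2\sqrt L\,\tau$ and its projection is at least $\rho$ away from the projections of $x$ and of the points already chosen. By Chebyshev's inequality, the first requirement removes mass at most $1/(4L)$. For every small enough $\rho$, so does the second. Thus the admissible points always have mass at least $1/(2L)$.

Now let $d\ge2$, and choose admissible $z_0,\dots,z_{d-2}$. Their projections almost surely span a $(d-2)$-flat $H\subset F_k$. Divide $F_k$ into $n:=\lceil1/a_k(x)\rceil$ wedges of angle $2\pi/n$ around $H$. By the Cauchy--Schwarz inequality, the pairs $(z_{d-1},z_d)$ of currently admissible points that project into a common wedge have mass at least $1/(4L^2n)$.

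Inside the unit ball $\varphi_k(\ball)$ of $F_k$, each wedge lies within distance $2\pi/n$ of a hyperplane of $F_k$. Hence those of the above pairs whose projections are less than $\rho$ apart have mass $\lesssim\rho^{d-1}/n$. Since $d\ge2$, we can fix $\rho$ so that this is at most $1/(8L^2n)$.

For the remaining pairs, the components of the two projections orthogonal to $H$ have length at most $2$ and form an angle at most $2\pi/n$. Therefore $v(\varphi_kJ)\lesssim1/n\le a_k(x)$. Finally choose an admissible $x^*$. The configurations so obtained have mass $\gtrsim1/n\gtrsim a_k(x)$. For each of them, equation~\eqref{eq:cpup} gives $\cp(x,J)\lesssim R_k(x)a_k(x)+\tau\le2\sigma$ and $\cp(x^*,J)\lesssim\tau\le\sigma$.

\subsection{Proofs of Proposition~\ref{prop:alpha}(ii) and Theorem~\ref{thm:main}}\label{prf:main}

Take $\tau^2=\max_k\int R_k^2\,\mathrm{d}\mu_k$. The $t$-neighborhood of any flat of dimension less than $d$ has $\mu_k^\circ$-mass $\lesssim t$. Hence $\E v(J)^2\gtrsim1$ for $J\sim\mu_k^{d+1}$, by equation~\eqref{eq:height}. Since $F_k$ is a least squares flat, equation~\eqref{eq:cpv} gives
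\[
\cp^2(\mu_k)\ge4^{-d}\,\E\Big[v(J)^2\int\dist^2(x,\aff J)\,\mathrm{d}\mu_k(x)\Big]\gtrsim\int R_k^2\,\mathrm{d}\mu_k .
\]
Thus $\alpha\gtrsim\tau^2/\sigma^2$, which settles Proposition~\ref{prop:alpha}(ii) when $\sigma<\tau$. If $\sigma\ge\tau$, then Proposition~\ref{prop:key}(i), with $k=1$ and $x\sim\mu_2$, gives $\Cin(\sigma/2)\gtrsim\sigma/(\sigma+2)$. Minimizing over $\sigma$ completes the proof of Proposition~\ref{prop:alpha}(ii).

We turn to Theorem~\ref{thm:main}. For small $c$ we now know that $\sigma\le1$ and $\tau/\sigma\le s$, where $s\le1$ is a small constant of our choice.

Condition on $x_i$, and fix $k$. The degree $D_{ii}$ is at least the sum of $A(x_i,J)A(x_j,J)$ over the tuples $(j,J)$ of distinct indices in $\rI_k\setminus\{i\}$. There are $\gtrsim N^{d+2}$ such tuples. Proposition~\ref{prop:key}(i) and Lemma~\ref{lem:conc} give
\begin{equation}\label{eq:deg}
\Pb\big(D_{ii}<a_k(x_i)N^{d+2}/C\mid x_i\big)\le e^{-Na_k(x_i)/C}.
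\end{equation}
Write $a_i:=a_{k(i)}(x_i)$. Then $a_i\ge\sigma/3$ and $\E a_i^{-2}\le4$. Using also $e^{-t}\le t^{-2}$, we obtain
\begin{equation}\label{eq:union}
\sum_i\E\,e^{-Na_i/C}\lesssim\min\big(N^{-1},Ne^{-N\sigma/(3C)}\big).
\end{equation}
The average of the numbers $R_{k(i)}(x_i)/\sigma$ exceeds $2s$ with probability at most $1/N$, by Chebyshev's inequality. This probability is also at most $e^{-Ns\sigma/6}$, by Lemma~\ref{lem:conc}. Outside these events and the one in equation~\eqref{eq:closeprob},
\[
\trace\Zw\le\sum_{i\in\Iw}\frac{N^{d+1}}{D_{ii}}\lesssim\frac1N\sum_{i\in\Iw}\Big(1+\frac{R_{k(i)}(x_i)}\sigma\Big)\lesssim\alpha+s .
\]
For small $s$ and $c$, Assumption~\ref{as:weak} holds and $2\Gamma\alpha\le1/400$. Theorem~\ref{thm:tv} completes the proof.

\subsection{Small Ball Estimates and Proof of Proposition~\ref{prop:alpha}(i)}\label{prf:small}

In this subsection and the next, all the measures are diffuse and $\tau\le\sigma$. Random points are independent, and each is drawn from one of the $\mu_k$.

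For $d\ge2$, projecting onto $F_k$ shows that the $t$-neighborhood of a $j$-flat with $j<d$ has $\mu_k$-mass $\lesssim t^{d-j}$. We apply this to the successive heights in equation~\eqref{eq:height}. For any fixed $z_0\in\ball$ and random $z_1,\dots,z_d$, we get
\begin{equation}\label{eq:smallv}
\E\,v(z_0,\dots,z_{d-1})^{-3/2}\lesssim1,\qquad\Pb\big(v(z_0,\dots,z_d)\le t\big)\lesssim t^\gamma .
\end{equation}
Indeed, each of the first $d-1$ heights is at most $t$ with conditional probability $\lesssim t^2$, and the last with conditional probability $\lesssim t$. For $d=1$, equation~\eqref{eq:smallv} is immediate from the definition.

The next lemma says that a flat passing near a point far from $F_k$ captures little of $\mu_k$.

\begin{lemma}\label{lem:slab}
Let $x\in\ball$, let $R:=R_k(x)$, and let $G$ be a $d$-flat.
\begin{enumerate}
\item[(i)] If $R>0$ and $\dist(x,G)\le R/2$, then $\mu_k\{z:\dist(\varphi_kz,G)\le t\}\lesssim(t/R)^\gamma$ for all $t>0$.
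\item[(ii)] If $t\ge2^{-d}\sigma$ and $\dist(x,G)\le t$, then
\[
\mu_k\{z:\dist(z,G)\le t\}\lesssim\big(t/(\sigma+R)\big)^{2\gamma/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\psi(y)$ be $y$ minus its projection onto $G$. Let $w$ be the maximum of $|\psi|$ on $\varphi_k(\ball)$, which is the unit ball of $F_k$ about a point $y_0\in\ball$. The linear part of the affine map $\psi|_{F_k}$ has norm at most $w$.

We claim that $w\ge R/8$. This is clear if $w>1/4$, since $R\le2$. Otherwise the projection from $F_k$ to $G$ multiplies distances by at least $3/4$, so it is a bijection. Some $y\in F_k$ with $|y-y_0|\le8/3$ then has the same projection as $x$. Hence $R\le|x-y|\le R/2+|\psi(y)|\le R/2+4w$, as claimed.

Choose a unit vector $e$ such that $\langle\psi,e\rangle$ attains the value $w$ on $\varphi_k(\ball)$. If this affine function has slope at least $w/4$ on $F_k$, then the set $\{|\psi|\le t\}\cap F_k$ lies in a slab of width $8t/w$. If the slope is smaller, then $|\psi|\ge w/2$ on $\varphi_k(\ball)$. Either way, (i) follows.

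(ii) The bound is trivial if $t>R/2$. Otherwise $\sigma+R\lesssim R$, and we put $s:=t^{2/3}R^{1/3}\ge t$. A point within $t$ of $G$ has either $R_k(z)>s$ or $\dist(\varphi_kz,G)\le2s$. By Chebyshev's inequality and (i), the mass is $\lesssim\tau^2/s^2+(s/R)^\gamma\lesssim(t/R)^{2\gamma/3}$.
\end{proof}

By equation~\eqref{eq:cpv}, $A(x,J)\le\exp(-2^{-d}v(x,J)/\sigma)$. We convert such bounds into probabilities with the inequality
\begin{equation}\label{eq:layers}
\exp(-2^{-d}V/\sigma)\le\sum_{u=1}^\infty e^{-2^{-d}(u-1)}\,1\{V\le u\sigma\},\qquad V\ge0.
\end{equation}
Factors polynomial in $u$ affect this sum only by a constant.

Let $J=(z_0,J_0)$ with $z_0\sim\mu_l$. Given $J_0$, apply Lemma~\ref{lem:slab}(ii) to $\mu_l$ with $G=\aff(x,J_0)$ and $t=u\sigma/v(x,J_0)$. This bounds the probability that $v(x,J)\le u\sigma$ by $C(ua_l(x)/v(x,J_0))^{2\gamma/3}$. Equations~\eqref{eq:smallv} and~\eqref{eq:layers} then give
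\begin{equation}\label{eq:single}
\E\,A(x,J)\lesssim a_l(x)^{2\gamma/3}.
\end{equation}
For $k\ne l$, apply Lemma~\ref{lem:slab}(ii) with $G=F_l$, $t=\sqrt{\sigma\theta}$, and the point of $F_l\cap\ball$ farthest from $F_k$. It gives $\mu_k(R_l\le t)\lesssim(\sigma/\theta)^{\gamma/3}$. Where $R_l>t$ we have $a_l^{2\gamma/3}\le(\sigma/\theta)^{\gamma/3}$. Integrating equation~\eqref{eq:single} over $x\sim\mu_k$ proves Proposition~\ref{prop:alpha}(i).

\subsection{Proof of Proposition~\ref{prop:key}(ii)}\label{prf:upper}

Write $a=a(x)$ and $a_l=a_l(x)$. We first show that for $u\ge1$ and $t>0$,
\begin{equation}\label{eq:joint}
\Pb\big(v(x,J)\le u\sigma,\ v(J)\le t\big)\lesssim(ua)^{2/5}t^{3/5}.
\end{equation}
If $t\le ua$ or $a\ge1/2$, this follows from equation~\eqref{eq:smallv}. Otherwise $\sigma/R_k(x)\le2a$ for every $k$, and we put $s:=(t/(ua))^{1/5}\ge1$. Write $J=(z_0,J_0)$, where $z_0\sim\mu_k$, say.

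The event $R_k(z_0)>s\sigma$ has probability at most $s^{-2}$. Given $z_0$, the event $v(J)\le t$ has probability $\lesssim t$. This case contributes $\lesssim t/s^2=(ua)^{2/5}t^{3/5}$.

If $R_k(z_0)\le s\sigma$, the two volume bounds imply
\[
\dist\big(\varphi_kz_0,\aff(x,J_0)\big)\lesssim\frac{su\sigma}{v(x,J_0)},\qquad
\dist(z_0,\aff J_0)\le\frac{t}{v(J_0)} .
\]
Given $J_0$, the first event has probability $\lesssim sua/v(x,J_0)$ by Lemma~\ref{lem:slab}(i). The second has probability $\lesssim t/v(J_0)$, because $\aff J_0$ is a $(d-1)$-flat. We bound the smaller of the two by their geometric mean. By H\"older's inequality and equation~\eqref{eq:smallv}, this case contributes
\[
\lesssim(suat)^{1/2}\big(\E\,v(x,J_0)^{-3/4}\big)^{2/3}\big(\E\,v(J_0)^{-3/2}\big)^{1/3}\lesssim(ua)^{2/5}t^{3/5}.
\]
This proves equation~\eqref{eq:joint}.

Now fix $J$ with $v(x,J)\le u\sigma$. Apply Lemma~\ref{lem:slab}(ii) to $\mu_l$, with $G=\aff J$ and distance $u\sigma/v(J)$. It shows that $v(x^*,J)\le u\sigma$ with conditional probability $\lesssim(ua_l/v(J))^{2/3}$. We combine this with equation~\eqref{eq:joint}, and with equation~\eqref{eq:layers} for $V=\max(v(x,J),v(x^*,J))$. The result is
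\[
\E\big[A(x,J)A(x^*,J);\ t/2<v(J)\le t\big]\lesssim a^{2/5}t^{3/5}\min\big(1,(a_l/t)^{2/3}\big).
\]
Since $2/3-3/5=1/15>0$, the sum over all dyadic $t$ is $\lesssim a^{2/5}a_l^{3/5}$. Since $a_l\le a$, the sum over dyadic $t>Ta$ is $\lesssim a^{16/15}(Ta)^{-1/15}=T^{-1/15}a$.

\subsection{Proof of Theorem~\ref{thm:point}}\label{prf:point}

\emph{Closeness.} This step holds for all $d\ge1$. By equation~\eqref{eq:cpup}, a tuple from a single cluster has $\E(1-A)^2\lesssim\rho^\gamma+C_\rho^2\tau^2/\sigma^2$ for every $\rho>0$. A mixed tuple has $\E A^2\le\Cin(\sigma/2)$. Given a constant $0<\Delta\le1$, we choose $\rho$ and then $c$ so that condition~\eqref{eq:hyp} implies $\E\nF{\A-\wt\A}^2\le\Delta N^{d+2}/(2\Gamma)$. By Lemmas~\ref{lem:conc} and~\ref{lem:close}, $\W$ is then $\Delta$-close except with probability $e^{-N/C}$. For small $c$, equation~\eqref{eq:cpv} also forces $\sigma\le1$.

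\emph{The rows of $\W$.} Let $T\ge1$ be a constant to be chosen. Condition on $x_i$, let $F_k$ be a nearest flat to it, and put $a=a(x_i)=a_k(x_i)$. Among the columns $J$ with distinct indices different from $i$, call $J$ \emph{degenerate} if $v(J)\le Ta$. Consider the following bounds, whose implicit constants do not depend on $T$:
\begin{align}
D_{ii}&\gtrsim aN^{d+2},\label{eq:r1}\\
\#\{\text{degenerate }J\}&\lesssim TaN^{d+1},\label{eq:r2}\\
\sum_{j\ne i}\ \sum_{J\text{ not degenerate}}A_{iJ}A_{jJ}&\lesssim T^{-1/15}aN^{d+2},\label{eq:r3}\\
\sum_{j\notin\rI_k,\ j\ne i}W_{ij}&\lesssim T^{-3/5}aN^{d+2}\quad\text{if }\max_{l\ne k}a_l(x_i)\le a/T.\label{eq:r4}
\end{align}
They hold in conditional expectation, by Proposition~\ref{prop:key} and equation~\eqref{eq:smallv}. By equation~\eqref{eq:deg} and Lemma~\ref{lem:conc}, they hold with conditional probability at least $1-C_Te^{-Na/C_T}$. We enlarge $C_T$ so that this bound is vacuous when $Na<T$, and count that case as a failure. In the remaining case, $W_{ii}\le N^{d+1}\le aN^{d+2}/T$. Since $a\ge a_{k(i)}(x_i)$, equation~\eqref{eq:union} bounds the total probability of failure, over all $i$, by $\beta_N$.

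\emph{Conclusion.} A degenerate column contributes at most $1$ to each $W_{ij}$. Outside the failure events we thus have, for all $i$ and all sets $\mathrm S$,
\[
\sum_{j\in\mathrm S}W_{ij}\le C_2\big(T^{-1/15}+T|\mathrm S|/N\big)D_{ii},
\]
where $C_2\ge1$ does not depend on $T$. If $x_i$ satisfies condition~\eqref{eq:margin} with $C\ge T$, then $F_k$ is its nearest flat and equation~\eqref{eq:r4} applies. It gives $\sum_{j\notin\rI_k}W_{ij}\le C_2T^{-3/5}D_{ii}$.

Choose $T$ with $C_2T^{-1/15}\le\eta$. Then put $M:=C_2T$ and $\Delta:=(\eta/M)^2$, and finally choose $c$ as in the first step. The matrix $\Zw$ is similar to the principal submatrix of $\D^{-1}\W$ on $\Iw$. The row sums of the latter are at most $\eta+36M\Delta\le1/4$, so Assumption~\ref{as:weak} holds. Theorem~\ref{thm:row}(a) completes the proof.

\subsection{Proof of Corollary~\ref{cor:sample}}\label{prf:sample}

Scale the sampled weight matrix by $N^{d+1}/n$, which does not change $\Z$, and call the result $\wh\W$. Condition on data for which the events of Appendix~\ref{prf:point} hold.

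The matrix $\wh\W$ is an average of $n$ independent matrices with mean $\W$ and Frobenius norm at most $N^{d+2}$. Hence $\E\nF{\wh\W-\W}\le N^{d+2}/\sqrt n$. For any constant $\epsilon>0$, McDiarmid's inequality~\cite{McD} gives $\nF{\wh\W-\W}\le\epsilon N^{d+2}$ except with probability $C_\epsilon e^{-n/C_\epsilon}$. On this event, $(\sum_iY_i^2/\wt D_{ii})^{1/2}$ changes by $\lesssim\epsilon\sqrt{\nu_1}$, and the eigenvalue in the definition of closeness changes by $\lesssim\epsilon$. So $\wh\W$ is $2\Delta$-close for small $\epsilon$.

Each quantity in equations~\eqref{eq:r1}--\eqref{eq:r4} is a sum over columns. Its sampled version is an average of $n$ independent terms with that mean. These terms are bounded by $N^{d+1}$ in equation~\eqref{eq:r2} and by $N^{d+2}$ in the others. By Lemma~\ref{lem:conc}, the four bounds persist up to a factor $2$, except with probability $Ce^{-na(x_i)/C}$. We also always have $\wh W_{ii}\le N^{d+1}$. The last step of Appendix~\ref{prf:point} now applies with adjusted constants.

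As in equation~\eqref{eq:union}, $\sum_i\E e^{-na(x_i)/C}\lesssim N/n^2$, which gives the first claim. For the second, use $a(x_i)\ge1/2$ in both union bounds.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{prf:counter}

Let $\mathrm S_1$ and $\mathrm S_2$ be the segments $[0,1/200]$ of the first two coordinate axes, and let $\mathrm S_3:=\mathrm S_1+(0,0,1/2)$. Put $\delta:=\sigma^3$. Let $\mu_2$ be uniform on $\mathrm S_2$. Let $\mu_1$ spread the masses $1-\delta$ and $\delta$ uniformly on $\mathrm S_1$ and $\mathrm S_3$. For small $\sigma$, its least squares line is parallel to $\mathrm S_1$. We have $\cp^2(\mu_1)\lesssim\delta$ and $\cp(\mu_2)=0$. Proposition~\ref{prop:alpha}(i), applied with the two axes as flats, then gives $\alpha\lesssim\sigma^{1/3}$.

Let $\mathrm T$ index the data points on $\mathrm S_3$. With probability tending to one, $\delta N/4\le|\mathrm T|\le\delta N$. Put $\omega:=e^{-1/(20\sigma)}$.

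A triple within $\mathrm T$, or within $\mathrm T^c$, has $\cp\le\sqrt3/100$. Hence $W_{ij}\gtrsim\omega\delta^2N^2$ if $i$ and $j$ are both in $\mathrm T$ or both in $\mathrm T^c$. In any other triple, one point is at distance at least $1/2$ from the line through the other two, so $\cp\ge1/2$. Hence $W_{ij}\le\omega^{10}N^2$ for $i\in\mathrm T$ and $j\notin\mathrm T$. Also, $D_{ii}\le N^3$.

If a vector $f$ sums to zero on both $\mathrm T$ and $\mathrm T^c$, then
\[
f'(\D-\W)f=\tfrac12\sum_{i,j}W_{ij}(f_i-f_j)^2\gtrsim\omega\delta^3N^3|f|^2\ge\omega\delta^3f'\D f .
\]
Thus $1-\lambda_3(\Z)\gtrsim\omega\delta^3$. The unit vector $w$ proportional to $\D^{1/2}\one_{\mathrm T}$ has $w'(\I-\Z)w\lesssim\omega^9/\delta^3$. Therefore $|w-\U\U'w|^2\lesssim\omega^8/\delta^6$, which tends to $0$ with $\sigma$. On the other hand, $|\wt\U'w|^2\le|\mathrm T|/N_1\le2\delta$. For small $\sigma$, equation~\eqref{eq:tv} gives
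\[
\tv\ge|(\I-\wt\U\wt\U')\U\U'w|^2\ge1/2 .
\]

\subsection{Proof of Theorem~\ref{thm:lines}}\label{prf:lines}

Since $e^t-1\ge t^2$ for $t\ge0$, the number $\tau$ is a noise level. We may assume that $N$ is large. Proposition~\ref{prop:alpha}(i) gives $\Cin(\sigma)\lesssim\sigma^{\gamma/3}$. By the first step of Appendix~\ref{prf:point}, $\W$ is $\Delta$-close for a small constant $\Delta$ of our choice, except with exponentially small probability.

Choosing three admissible points as in Appendix~\ref{prf:lower} and applying equation~\eqref{eq:cpup}, we find a constant $C_3$ such that
\[
\E\big[A(x_i,J)A(x^*,J)\mid x_i\big]\gtrsim b_i:=\exp\big(-C_3R_{k(i)}(x_i)/\sigma\big)
\]
for $(J,x^*)\sim\mu_{k(i)}^3$. If $\sigma\ge9C_3\tau$, then $\E b_i^{-9}\le2$. So all the $b_i$ are at least $N^{-1/3}$, except with probability $2/N^2$.

We claim that outside a further event of probability $O(Ne^{-cN^{1/4}})$, for all $i$,
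\begin{gather*}
D_{ii}\gtrsim b_iN^3,\qquad \sum_jb_j^{-2}\le4N,\qquad
\sum_jX_j\lesssim\big(\sigma^{\gamma/3}+N^{-3/4}\big)N^4,\\
X_i\lesssim\Big(\sigma^{\gamma/3}+\max_{l\ne k(i)}a_l(x_i)^{2\gamma/3}+N^{-3/4}\Big)N^3 .
\end{gather*}
All four bounds follow from Lemma~\ref{lem:conc}. The first is obtained like equation~\eqref{eq:deg}. For the second, use the terms $\min(1,N^{-2/3}b_j^{-2})$. In the third, each term contains the affinity of a mixed triple, so its mean is at most $\Cin(\sigma)$. For the fourth, condition on $x_i$ and consider a term $A(x_i,J)A(x_j,J)$. If $J$ comes entirely from the cluster of $x_i$, the second factor has mean at most $\Cin(\sigma)$. Otherwise equation~\eqref{eq:single} applies to the first factor.

By the Cauchy--Schwarz inequality, $\trace\Zw\lesssim N^{-1}\sum_{i\in\Iw}b_i^{-1}\lesssim\sqrt\Delta$. So Assumption~\ref{as:weak} holds for small $\Delta$.

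Let $x_i$ satisfy the condition of the theorem with $C\ge6C_3/\gamma$. Since $R_l\le2$, both $\sigma$ and $\max_{l\ne k(i)}a_l(x_i)$ are at most $2C^{-1}b_i^{6/\gamma}$. Also, $N^{-3/4}\le N^{-1/12}b_i^2$ and $W_{ii}\le N^2$. Therefore
\[
\frac{X_i}{D_{ii}}+\frac{W_{ii}\sum_jX_j}{D_{ii}^2}\lesssim C^{-\gamma/3}+N^{-1/12},
\]
with an implicit constant independent of $C$. For large $C$ and $N$, Theorem~\ref{thm:row}(b) completes the proof.

\subsection{Proofs of Corollary~\ref{cor:rates} and Proposition~\ref{prop:minimax}}\label{prf:rates}

\subsubsection*{The Upper Bound}

Theorem~\ref{thm:point} or Theorem~\ref{thm:lines} applies, by Proposition~\ref{prop:alpha}(i). It suffices to show that $x\sim\mu_k$ violates the corresponding condition with probability $\lesssim q$. By the definition of $r$, for $l\ne k$ the set $\{y\in\varphi_k(\ball):R_l(y)\le t\}$ has mass $\lesssim t^{\gamma r}$ under any diffuse law on $F_k$.

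In (M1), put $t:=\tau^{p/(p+r)}\ge\tau$. A violation implies that $R_k(x)>t$ or that $R_l(\varphi_kx)\lesssim t$ for some $l\ne k$. The first event has probability at most $q$ by Markov's inequality, and the second has probability $\lesssim t^r=q$.

In (M2), a violation implies $R_l(y)\lesssim\sigma+|\xi|$ if $d\ge2$, and $R_l(y)\lesssim\sigma e^{|\xi|/\tau}$ if $d=1$. Conditioning on $\xi$ bounds its probability by a multiple of $\E(\sigma+|\xi|)^r$ or of $\sigma^\gamma\,\E e^{\gamma|\xi|/\tau}$, respectively. Both are $\lesssim q$.

\subsubsection*{The Lower Bound}

Let $\mathrm Q_t$ be the set of points $w+u\in F_1+F_2$ with $w\in F_1\cap F_2$, $u\perp F_1\cap F_2$, $|w|\le1/4$ and $|u|\le t$. Its $(d+r)$-volume is of order $t^{2r}$.

For (M1), take $t=\tau^{p/(p+r)}$. Let $\mu_k$ spread mass $1-q$ uniformly on $F_k\cap\ball$ and mass $q=t^r$ uniformly on $\mathrm Q_t$. The projected density is bounded in terms of $d$, and $\|R_k\|_{L^p(\mu_k)}\le q^{1/p}t=\tau$.

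For (M2), let $y$ be uniform in the ball of radius $1/2$ of $F_k$, and let $\xi$ be uniform in the ball of radius $\tau/2$ of $F_1+F_2$. Then both measures have density $\gtrsim\tau^{-r}$ on $\mathrm Q_{\tau/4}$.

In both cases $\mu_1,\mu_2\ge q_0\mu_0$ for a probability measure $\mu_0$ and a number $q_0$ with $q\lesssim q_0\le1/100$. We regard each data point as drawn from $\mu_0$ with probability $q_0$. Reveal to the procedure which points came from $\mu_0$, and reveal the labels of all the others. This determines the numbers $n_1,n_2$ of hidden points in the two clusters, which are independent binomial variables with mean $m:=Nq_0/2$.

Given all that is revealed, the hidden labels are uniform among the $\binom{n_1+n_2}{n_1}$ arrangements. Exact recovery thus has conditional probability at most $2/\binom{n_1+n_2}{n_1}$, which tends to $0$ in probability as $m\to\infty$.

If $m\ge1$, the Paley--Zygmund and Markov inequalities give $\Pb(m/2\le n_k\le N/8)\ge1/8-1/25$ for each $k$. Suppose both events occur. Under one numbering of the output clusters, at least half of the revealed points are misclassified, and this exceeds $n_1+n_2$. So $\mathrm{Err}$ is at least the number of hidden points misclassified under the other numbering. The conditional mean of that number is at least $\min(n_1,n_2)\ge m/2$. Hence $\E\,\mathrm{Err}\gtrsim Nq$.

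\end{document}
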